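# Spurious memories in attractor neural networks on scale-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fully connected Hopfield model, thermal noise destroys spurious mixtures of patterns well before it destroys the patterns. We ask whether this remains true on sparse random graphs with degree distribution $p(k)\sim k^{-\gamma}$. For Hebbian bonds, a fixed number of random patterns and $2<\gamma<5$, we determine rigorously the free energy landscape of the degree-weighted overlaps, to leading order at the high-temperature edge of the retrieval phase. For $\gamma>3$ we assume that retrieval sets in before spin-glass order. If $\gamma<4$, symmetric mixtures of any odd number $n\ge n_0(\gamma)$ of stored patterns are metastable right up to this edge. One has $n_0=3$ exactly when $\gamma<3.3418\ldots$, and $n_0$ diverges as $16^{1/(4-\gamma)}$. If $4\le\gamma<5$, the limiting landscape has no spurious minima. For pure power laws with $2<\gamma<3.3418\ldots$ and a large enough minimum degree, all odd mixtures are metastable at every positive temperature below the retrieval temperature.

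## 1. Introduction

A network that stores patterns by Hebb's rule [1] also stores states that nobody put in. The simplest are symmetric mixtures of an odd number of patterns. Amit, Gutfreund and Sompolinsky [2] found that noise is a remedy. In the fully connected network with finitely many patterns the mixtures become unstable above $0.46\,T_c$, those of high order first, while the patterns survive up to $T_c$. Rigorous constructions of mixtures as minima of the energy range from Newman [3] to Gayrard [4], and Roudi and Treves [5] showed that their stability is sensitive to the response function of the neurons.

The theory was later carried over to networks of finite connectivity [6]. Pérez Castillo, Wemmenhove, Hatchett, Coolen, Skantzos and Nikoletopoulos [7] gave the replica-symmetric solution for arbitrary degree distributions. They found that fat tails enlarge the retrieval phase, which for $\gamma\le3$ extends to infinite temperature, and left open whether a memory can benefit from this. Their order parameters were evaluated for states condensed in one pattern. Simulations [8, 9], mean-field theory [10] and rigorous capacity bounds [11] for scale-free networks likewise concern the recall of single patterns. For a ferromagnet, hubs are known to produce a non-analytic term in the Landau free energy [12, 13, 14]. We know of no study of what this term does to mixtures.

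Here we ask whether the enlarged retrieval phase still contains a range of temperatures that is free of spurious states. For $2<\gamma<5$ we compute the limiting landscape at the paramagnetic boundary (theorem 1). For $\gamma<4$, mixtures of sufficiently high odd order reach that boundary, whereas for $4\le\gamma<5$ the limiting landscape has only the patterns as minima (theorem 2). For $\gamma<4$ and large minimum degree, mixtures of sufficiently high odd order are metastable at all positive temperatures below the boundary (theorem 3). The threshold $\gamma=4$ differs from the values $3$ and $5$ at which the critical behaviour of the magnetization changes.

These results concern the quenched model at finite connectivity, and assume no replica symmetry. We compute annealed averages by counting pairings, as in [15]. To pass to the quenched model we combine the quadratic replica coupling of Guerra and Toninelli [16] with Herbst's argument for a modified logarithmic Sobolev inequality.

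## 2. Model definitions

Let $p(k)$ be a degree distribution with mean $c=\langle k\rangle$, and put $w=k/c$. We take degrees $k_1,\dots,k_N$ with even sum $L$, whose empirical distribution tends to $p(k)$ and for which $L/N\to c$. This implies $\max_i k_i=o(N)$. The graph $\mathcal G$ is uniform among the simple graphs with these degrees.

There are $p\ge3$ patterns, with $p$ fixed. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$ are independent and uniform, and $\langle\cdot\rangle_\xi$ is the average over $\{\pm1\}^p$. The Hamiltonian and the overlap vector are

$$
H(\sigma)=-\frac1c\sum_{(ij)\in\mathcal G}(\xi_i\cdot\xi_j)\,\sigma_i\sigma_j,\qquad m(\sigma)=\frac1L\sum_ik_i\sigma_i\xi_i\in\mathbb R^p .
$$

We write $\mathcal P_N$ for the Gibbs measure at temperature $T=1/\beta$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, all other parameters being fixed.

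Let $e^{(n)}=e_1+\dots+e_n$. We call the $n$-mixture **metastable**, with barrier $E_b>0$, if there are $a>0$ and $0<\rho<a/4$ such that w.h.p.

$$
\mathcal P_N\big(\rho\le|m-ae^{(n)}|\le2\rho\big)\le e^{-NE_b}\,\mathcal P_N\big(|m-ae^{(n)}|<\rho\big).\tag{1}
$$

By symmetry the same then holds for all $2^n\binom pn$ choices of patterns and signs. One spin flip changes $m$ by $o(1)$. Hence Glauber dynamics, started from $\mathcal P_N$ conditioned on the ball, leaves the ball within $t$ steps with probability at most $te^{-NE_b}$.

Put $\theta(\xi,\xi')=\tanh(\beta\,\xi\cdot\xi'/c)$ and $\vartheta=\max|\theta|$. Let $\Theta$ and $\Theta_2$ be the operators with kernels $\theta$ and $\theta^2$, for the inner product $(f,f')=\langle ff'\rangle_\xi$. Let $P$ be the projection onto linear functions of $\xi$. The eigenfunctions of $\Theta$ are the products $\prod_{\mu\in S}\xi^\mu$. The eigenvalue is $0$ for $S=\emptyset$, and for $S\ni1$ it is

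$$
\tfrac12\Big\langle\big[\tanh\tfrac{\beta(y+1)}c-\tanh\tfrac{\beta(y-1)}c\big]\prod_{\mu\in S\setminus\{1\}}\xi^\mu\Big\rangle_\xi,\qquad y=\xi^2+\dots+\xi^p .
$$

The square bracket is positive, so the largest eigenvalue $\lambda$ belongs exactly to the linear functions. Moreover $\Theta=(\beta/c)(P+O(\vartheta^2))$ as $\vartheta\to0$. Thus, uniformly for $\vartheta\le\vartheta_0<1$, we have $\lambda\asymp\vartheta$, and the other eigenvalues are at most a fixed fraction of $\lambda$. The largest eigenvalue of $\Theta_2$ is the average $\lambda_2$ of $\theta^2$.

With $\kappa=\langle k^2\rangle/\langle k\rangle-1$, the P$\to$R and P$\to$SG conditions of [7] read $\kappa\lambda=1$ and $\kappa\lambda_2=1$. The first defines the retrieval temperature $T_R$, with $T_R=\infty$ when $\kappa=\infty$. Define

$$
\Lambda(t)=\langle\log\cosh wt\rangle,\qquad g=\Lambda',\qquad I(M)=\sup_t\,[tM-\Lambda(t)],\qquad b=\frac{c\lambda}{1+\lambda}.
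$$

The condition $T<T_R$ is equivalent to $b\langle w^2\rangle>1$. In that case $h=bg(h)$ has a unique positive root $h$, and we put

$$
\epsilon=g(h),\qquad\delta=1-bg'(h),\qquad\Delta=b\epsilon^2\delta .\tag{2}
$$

We will find that $\epsilon$ is the scale of the overlaps and $N\Delta$ that of the barriers.

Fix $2<\gamma<5$ and put $\eta=\gamma-3$. A **critical sequence** is a sequence of models of one of two kinds.

* **(A)** The law $p(k)\sim{\rm const}\cdot k^{-\gamma}$ is fixed, and $T\uparrow T_R$. If $\gamma>3$, we assume that $T_R>0$ exists and that $\kappa\lambda_2<1$ at $T_R$. This selects the P$\to$R part of the phase boundary in [7].
* **(B)** The law is $p(k)\propto k^{-\gamma}$ on $k\ge k_0$, with $k_0\to\infty$. Further $T<T_R$, $\liminf T>0$ and $\epsilon\to0$.

Kind (B) is needed only in section 6. We have $\vartheta\to0$ in all cases except (A) with $\gamma>3$, where $\vartheta$ has a limit in $(0,1)$. The limit $N\to\infty$ is always taken first.

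## 3. Calculation of the constrained free energy

We work with a uniform pairing of the $L$ half-edges, with expectation $\mathbb E$, and use two results of [19]. First, if $f$ changes by at most $C$ when two pairs are switched, then

$$
\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp(-t^2/2C^2L).\tag{3}
$$

Second, under our assumptions on the degrees, the pairing gives a simple graph with probability $e^{-o(N)}$. So any statement that fails with exponentially small probability for the pairing holds w.h.p. for $\mathcal G$.

Almost surely each sublattice $\{i:\xi_i=\xi\}$ has limiting density $2^{-p}$, degree distribution $p(k)$ and mean degree $c$. We fix such patterns. Let $M_\sigma(\xi)$ be the degree-weighted magnetization of sublattice $\xi$, so that $m(\sigma)=\langle\xi M_\sigma\rangle_\xi+o(1)$. For functions of $\xi$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the $L^2$ norm. For a set $\Omega$ of configurations put

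$$
Z(\Omega)=2^{-N}\sum_{\sigma\in\Omega}\prod_{(ij)}\big(1+\theta(\xi_i,\xi_j)\sigma_i\sigma_j\big).
$$

This is proportional to $\mathcal P_N(\Omega)$.

We need one and two replicas. A half-edge has type $z=(\xi,\sigma)$ or $z=(\xi,\sigma^1,\sigma^2)$. With $\nu_0$ the uniform law, the limiting distributions of types are

$$
\nu=\nu_0\,(1+\sigma M)\qquad\text{or}\qquad\nu=\nu_0\,(1+\sigma^1M^1+\sigma^2M^2+\sigma^1\sigma^2Q),
$$

where $M,M^\alpha,Q$ are functions of $\xi$. An edge has weight $W(z,z')=\prod_\alpha(1+\theta(\xi,\xi')\sigma^\alpha\sigma'^\alpha)$, and $\pi_0=W\,\nu_0\otimes\nu_0$ is a probability measure.

Let $\pi$ be the empirical distribution of the types on an edge, each edge being counted in both directions. By Stirling's formula, an attainable $\pi$ with marginals $\nu$ has probability $\exp[-\frac L2D(\pi\|\nu\otimes\nu)+O(\log L)]$, where $D$ is relative entropy. The expected product of edge weights is therefore $e^{L\Psi(\nu)+o(L)}$, with

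$$
\Psi(\nu)=\tfrac12\max_\pi\big[\pi(\log W)-D(\pi\|\nu\otimes\nu)\big]=D(\nu\|\nu_0)-\tfrac12\min_\pi D(\pi\|\pi_0).\tag{4}
$$

Here $\pi$ has both marginals equal to $\nu$. We call the unique optimizer $\pi_\nu$, and write $\Psi(M)$ or $\Psi(M^1,M^2,Q)$ for this continuous function.

For uniform spins, the Gärtner–Ellis theorem gives $M_\sigma$ the rate function $\langle I(M)\rangle_\xi$. Hence $\mathbb EZ(M_\sigma\in\cdot)$ obeys the large deviation upper and lower bounds, at speed $N$, with exponent

$$
\mathcal F(M)=\langle I(M)\rangle_\xi-c\Psi(M).\tag{5}
$$

For two replicas $I$ is replaced by $I_2$, the Legendre transform of

$$
\Big\langle\log\tfrac14\sum_{\sigma^1,\sigma^2}e^{w(t_1\sigma^1+t_2\sigma^2+t_3\sigma^1\sigma^2)}\Big\rangle .
$$

Choosing $t_1=t_2=0$ gives $I_2(M,M,Q)\ge I(Q)$. Next choose $t_1=t_2=I'(M)$. A variable $\tau=\pm1$ satisfies $\log Ee^{y(\tau-E\tau)}\le\min(y^2/2,\,2\log\cosh y)$, by Hoeffding's lemma and by symmetrization. Applied to $\tau=\sigma^1\sigma^2$, this gives

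$$
I_2(M,M,Q)-2I(M)\ge\max\Big\{\frac{(Q-q)^2}{2\langle w^2\rangle},\ 2I\Big(\frac{Q-q}2\Big)\Big\},\qquad q=\big\langle w\tanh^2(wI'(M))\big\rangle .\tag{6}
$$

Let $I_0(M)=\int_0^M\operatorname{artanh}x\,dx\ge M^2/2$. Jensen's inequality gives $g(t)\le\tanh(\langle w^2\rangle t)$ for $t\ge0$, so $I\ge I_0/\langle w^2\rangle$.

For two replicas we also define

$$
\mathcal R(\pi)=\pi\big(\sigma^1\sigma^2/W\big)^2+\pi\big(\sigma^1\sigma^2\sigma'^1\sigma'^2/W\big)^2 .
$$

In the next two lemmas $\vartheta\le\vartheta_0<1$, and constants depend only on $p$ and $\vartheta_0$ unless indicated.

**Lemma 1.** *Put $B=\Theta(1+\Theta)^{-1}$ and $B_2=\Theta_2(1+\Theta_2)^{-1}$.*

*(a) For all $M$ and $Q$,*

$$
\Psi(M)\le\frac\lambda{1+\lambda}\langle I_0(M)\rangle_\xi,\qquad\Psi(0,0,Q)\le\frac{\lambda_2}{1+\lambda_2}\langle I_0(Q)\rangle_\xi .
$$

*(b) For $|M|,|Q|\le1/4$,*

$$
\Psi(M)=\tfrac12(M,BM)+O(\vartheta^2|M|^4),
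$$

$$
\Psi(M,M,Q)=(M,BM)+\tfrac12(Q,B_2Q)+O\big(\vartheta^2(|M|^4+|M|^2|Q|+|Q|^4)\big).
$$

*(c) If $\nu$ has parameters $(M,M,Q)$ with $|M|\le1/4$, then $\mathcal R(\pi_\nu)\le C(|M|^4+|Q|^2)$.*

*Proof.* (a) Write $f=(1+\sigma M)^{1/(1+\lambda)}=f_0(\xi)+\sigma f_1(\xi)$. Bonami's two-point inequality [20] states that

$$
f_0^2+\lambda f_1^2\le\big(\tfrac12|f_0+f_1|^{1+\lambda}+\tfrac12|f_0-f_1|^{1+\lambda}\big)^{2/(1+\lambda)},
$$

and here the right side equals $1$. Hence $\pi_0(f\otimes f)=\langle f_0\rangle_\xi^2+(f_1,\Theta f_1)\le1$. The variational formula for entropy now gives

$$
D(\pi\|\pi_0)\ge2\nu(\log f)=\frac2{1+\lambda}\langle I_0(M)\rangle_\xi .
$$

Since $D(\nu\|\nu_0)=\langle I_0(M)\rangle_\xi$, the first bound follows from (4). For the second, map $(\sigma^1,\sigma^2)$ to $\sigma^1\sigma^2$. This cannot increase $D(\pi\|\pi_0)$, and it sends $\pi_0$ to the one-replica measure with kernel $\theta^2$, to which the same argument applies.

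(b) Allow $\theta$ to be any symmetric kernel bounded by $\vartheta_0$. For $|M^1|,|M^2|,|Q|\le1/4$ the law $\nu$ is strictly positive, and $\pi_\nu$ is a non-degenerate interior minimizer. So $\pi_\nu$ and $\Psi$ are smooth in $(\theta,M^1,M^2,Q)$ on this compact set.

Write $\nu=\nu_0(1+f)$, and let $\mathsf W$ be the Markov operator with kernel $W$. To first order in $f$, the minimizer is $\pi_0(1+\phi(z)+\phi(z'))$ with $(1+\mathsf W)\phi=f$. The quadratic part of $\Psi$ is therefore $\frac12\nu_0(f\,\mathsf W(1+\mathsf W)^{-1}f)$. The operator $\mathsf W$ acts as $\Theta$ on $M^\alpha$ and as $\Theta_2$ on $Q$, which gives the stated quadratic terms. Since $\Psi$ is invariant under reversal of either replica, the only cubic terms are of the form $M^1M^2Q$.

Finally, by (4), $\Psi$ vanishes at $\theta=0$, and its term linear in $\theta$ is $\frac12\sum_\alpha(M^\alpha,\Theta M^\alpha)$. The quadratic part of $\Psi$ has the same two properties. So the remainder and its derivatives in $(M^1,M^2,Q)$ are $O(\vartheta^2)$.

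(c) Both averages in $\mathcal R$ vanish at $\pi_0$ and are invariant under reversal of both replicas together. By smoothness they are $O(|M|^2+|Q|)$ for $|Q|\le1/4$. For $|Q|>1/4$ the claim holds because $\mathcal R$ is bounded. ∎

The usual combination of a second moment with concentration loses the square root of the second moment exponent. That loss would exceed our barriers. The next lemma loses only a constant factor.

**Lemma 2.** *Let $\Omega\ne\emptyset$ not depend on the pairing, and put $Z=Z(\Omega)$. Let $\omega$ be the Gibbs average over independent replicas restricted to $\Omega$. For every $\tau>0$,*

$$
\log\mathbb EZ-\mathbb E\log Z\le C_\tau\Gamma,\qquad\Gamma=\log\frac{\mathbb E\big[Z^2\,\omega(e^{\tau L\vartheta^2\mathcal R})\big]}{(\mathbb EZ)^2},
$$

*where $\mathcal R$ is evaluated at the empirical edge distribution of two replicas.*

*Proof.* Put $F=\log(Z/\mathbb EZ)$ and $\psi(s)=\log\mathbb Ee^{sF}$ for $0\le s\le1$. Let $\mathbb E_s$ be the expectation tilted by $e^{sF}$.

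Generate the pairing by ordering the half-edges uniformly and joining consecutive ones. The modified logarithmic Sobolev inequality for random transpositions [17, 18] states that

$$
\operatorname{Ent}f\le\frac{C}L\sum_{i,j=1}^L\mathbb E\big[(f^{ij}-f)(\log f^{ij}-\log f)\big],
$$

where $f^{ij}$ is $f$ after transposing positions $i$ and $j$. As $|F^{ij}-F|\le C$, the choice $f=e^{sF}$ yields

$$
s\psi'-\psi\le\frac{Cs^2}L\sum_{i,j}\mathbb E_s(F^{ij}-F)^2 .\tag{7}
$$

Only positions on different edges contribute. Let $a,a'$ be the half-edges at these positions, and $\bar a,\bar a'$ their partners. Let $Z_0$ be $Z$ with both edges deleted. The ratios of $Z$, $Z^{ij}$ and $Z_0$ are bounded. The transposition fixes $Z_0$, exchanges $Z$ with $Z^{ij}$, and changes the tilted law by a bounded factor. Consequently

$$
\mathbb E_s(F^{ij}-F)^2\le2\mathbb E_s\log^2\frac Z{Z_0}+2\mathbb E_s\log^2\frac{Z^{ij}}{Z_0}\le C\,\mathbb E_s\Big(\frac{Z^{ij}-Z_0}Z\Big)^2 .
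$$

With $X_a=\sigma_a/(1+\theta_{a\bar a}\sigma_a\sigma_{\bar a})$ and $Y_a=\sigma_{\bar a}X_a$ we have exactly

$$
\frac{Z^{ij}-Z_0}Z=\theta_{a'\bar a}\,\omega(X_{a'}X_{\bar a})+\theta_{a\bar a'}\,\omega(X_aX_{\bar a'})+\theta_{a'\bar a}\theta_{a\bar a'}\,\omega(Y_aY_{a'}).
$$

Also $\sum_{a,a'}[\omega(X_aX_{a'})^2+\omega(Y_aY_{a'})^2]=L^2\omega(\mathcal R)$. Thus (7) becomes

$$
s\psi'-\psi\le C_1s^2L\vartheta^2\,\mathbb E_s\omega(\mathcal R).\tag{8}
$$

The tilted law has relative entropy $s\psi'-\psi$, and $\mathbb E_sF=\psi'$. The entropy inequality and Jensen's inequality therefore give

$$
2\psi'+\tau L\vartheta^2\,\mathbb E_s\omega(\mathcal R)\le\Gamma+s\psi'-\psi .
$$

Put $y(s)=-\psi(s)/s$. Convexity gives $\psi'\ge-y$, so $\tau L\vartheta^2\mathbb E_s\omega(\mathcal R)\le\Gamma+2y$. Inserting this into (8), we obtain

$$
-y'\le(C_1/\tau)(\Gamma+2y),\qquad y(1)=0 .
$$

Hence $-\mathbb EF=y(0+)\le\frac12(e^{2C_1/\tau}-1)\Gamma$. ∎

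## 4. The landscape near the phase boundary

In this section $o(1)$ refers to a critical sequence. For $y>0$ put $\ell(y)=(y^\eta-1)/\eta$, with $\ell=\log$ when $\eta=0$. Let

$$
U(x)=\int_0^{|x|}y\,\ell(y)\,dy,\qquad u(M)=I(M)-\tfrac12bM^2 .
$$

Put $u_\infty=U$ for $\gamma\ge3$. For $\gamma<3$ put

$$
u_\infty(x)=\frac{|x|^r/r-x^2/2}{3-\gamma},\qquad r=\frac{\gamma-1}{\gamma-2}.
$$

In both cases $u_\infty$ is minimal exactly at $\pm1$ and tends to infinity with $|x|$. By (2), $u$ is minimal at $\pm\epsilon$.

**Lemma 3.** *Along a critical sequence, $\epsilon\to0$, $\Delta\asymp h^{\gamma-1}$ and $b\epsilon^4=o(\Delta)$. We have $\delta\to0$ if $\gamma\ge3$, and $\delta\to3-\gamma$ if $\gamma<3$. Locally uniformly in $x$, $u(\epsilon x)/\Delta\to u_\infty(x)$. For fixed $K$ and $|M|\le K\epsilon$, the quantity $q$ in (6) satisfies $b\vartheta q^2=o(\Delta)$ uniformly.*

*Proof.* Let $\chi(t)=g(t)/t$, so that $\chi(h)=1/b$. In (A) we have $1/b\to\chi(0+)$, whence $h\to0$ and $\epsilon\to0$. In (B), $h\to0$ follows from $\epsilon\to0$ and $g(t)\ge\frac12\tanh(t/2)$.

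We have $-t^2\chi'(t)=\langle w\zeta(wt)\rangle$, where $\zeta(y)=\tanh y-y\operatorname{sech}^2y\asymp\min(y^3,1)$. After division by $t^{\gamma-2}$, this average is asymptotically a constant times a Riemann sum for $\int_0^\infty y^{1-\gamma}\zeta(y)\,dy$. The integral converges because $2<\gamma<5$. Thus, uniformly along the sequence,

$$
-\chi'(t)\sim At^{\eta-1}\qquad(t\to0),\tag{9}
$$

with $A$ bounded away from $0$ and $\infty$. It follows that $\delta=-bh\chi'(h)\sim Abh^\eta$ and $\Delta\sim Ah^{\gamma-1}$.

Integrating (9), we find that $\chi(h)\asymp1$ for $\gamma>3$, that $\chi(h)\sim A\log(1/h)$ for $\gamma=3$, and that $\chi(h)\sim Ah^\eta/|\eta|$ for $\gamma<3$. This gives the limits of $\delta$. It also gives $\epsilon^2=h^2\chi(h)^2=o(\delta)$, which is the same as $b\epsilon^4=o(\Delta)$.

Integration of (9) between $h$ and $hy$ shows that, uniformly for bounded $y>0$,

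$$
x:=g(hy)/\epsilon=y-\delta\,(1+o(1))\,y\ell(y).
$$

Hence $y=x+\delta(x\ell(x)+o(1))$ if $\gamma\ge3$, and $y\to x^{1/(\gamma-2)}$ if $\gamma<3$. Since $u'(\epsilon x)=h(y-x)$ and $\epsilon h=\Delta/\delta$, the limit of $u$ follows.

In particular $|I'(M)|\le Ch$ for $|M|\le K\epsilon$, so $q\le C\langle w\min(1,w^2h^2)\rangle$. For $\gamma<4$ this is $O(h^{\gamma-2})$, and then $b\vartheta q^2=O(\vartheta\delta\Delta)$ with $\vartheta\delta\to0$. For $\gamma\ge4$ it is $O(h^2\log(1/h))$, whose square is $o(h^{\gamma-1})$. ∎

**Lemma 4.** *Fix $K$. Along a critical sequence, uniformly in $|M|\le K\epsilon$ and $\rho>0$,*

$$
\liminf_{N\to\infty}N^{-1}\mathbb E\log Z(|M_\sigma-M|<\rho)\ge-\mathcal F(M)-o(\Delta).
$$

*Proof.* The left side increases with $\rho$, so we may let $\rho\to0$. By (5) and lemma 2, it suffices to show that $\limsup_{\rho\to0}\limsup_N\Gamma/N\le o(\Delta)$ for one fixed $\tau$.

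Let $\pi$ have marginals $\nu$. Csiszár's projection inequality [21] and Pinsker's inequality give

$$
D(\pi\|\pi_0)\ge D(\pi_\nu\|\pi_0)+\tfrac12\|\pi-\pi_\nu\|_1^2 .
$$

Also $\mathcal R(\pi)\le2\mathcal R(\pi_\nu)+C\|\pi-\pi_\nu\|_1^2$. For small $\tau$, the counting argument of section 3 and upper semicontinuity therefore bound our limit by $\sup_Q\Xi$, where

$$
\Xi=c\,[\Psi(M,M,Q)-2\Psi(M)]+2\tau c\vartheta^2\mathcal R(\pi_\nu)-\langle I_2(M,M,Q)-2I(M)\rangle_\xi .
$$

*Suppose that $\vartheta\to0$.* The first two terms of $\Xi$ are at most $Cc\vartheta^2(|M|^4+|Q|^2)$. For $|Q|\le1/4$ this follows from lemma 1. For $|Q|>1/4$ it follows from

$$
\Psi(M,M,Q)\le\tfrac12\log(\nu\otimes\nu)(W)\le(M,\Theta M)+\tfrac12\vartheta^2=2\Psi(M)+O(\vartheta^2).
$$

Put $v=(Q-q)/2$, and note that $c\vartheta^2\asymp b\vartheta$. By (6),

$$
\Xi\le Cb\vartheta(|M|^4+|q|^2)+\langle Cb\vartheta v^2-2I(v)\rangle_\xi .
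$$

Since $\frac12bv^2\le I(v)-u(\epsilon)=I(v)+O(\Delta)$, the last average is at most $C\vartheta\Delta$ once $\vartheta$ is small. Lemma 3 gives $\Xi\le o(\Delta)$.

*Suppose that we are in (A) with $\gamma>3$.* The hypothesis $\kappa\lambda_2<1$ gives a constant $c_2>0$ such that, near $T_R$,

$$
\frac{c\lambda_2}{1+\lambda_2}\le\frac1{\langle w^2\rangle}-4c_2 .
$$

By lemma 1(c), we can fix $\tau$ so that the middle term of $\Xi$ is at most $c_2(\|Q\|^2+|M|^4)$. For $|Q|\le1/4$, lemma 1(b) and (6) then give

$$
\Xi\le-c_2\|Q\|^2+C\big(|q||Q|+|M|^2|Q|+|M|^4+|Q|^4\big).
$$

If $|Q|\le Q_0$, a small constant, this is at most $C(|q|^2+|M|^4)=o(\Delta)$. If $|Q|>Q_0$, we use the uniform continuity of $\Psi$, lemma 1(a) and $I_2\ge I(Q)\ge I_0(Q)/\langle w^2\rangle$. They give

$$
\Xi\le-4c_2\langle I_0(Q)\rangle_\xi+c_2\|Q\|^2+o(1),
$$

which is eventually negative. ∎

We can now identify the landscape. For $x\in\mathbb R^p$ define

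$$
V(x)=\begin{cases}\langle U(x\cdot\xi)\rangle_\xi,&3\le\gamma<5,\\[4pt]\dfrac{G^*(x)-|x|^2/2}{3-\gamma},&2<\gamma<3,\end{cases}\tag{10}
$$

where $G^*$ is the Legendre transform of $G(y)=\langle|y\cdot\xi|^{\gamma-1}\rangle_\xi/(\gamma-1)$.

**Theorem 1.** *Let $2<\gamma<5$, let $\mathcal O\subset\mathbb R^p$ be open and non-empty, and let $\iota>0$. For all sufficiently late members of a critical sequence, w.h.p.*

$$
\Big|\frac1{N\Delta}\log\mathcal P_N(m/\epsilon\in\mathcal O)+\inf_{\mathcal O}V-\min V\Big|<\iota .
$$

*Proof.* By lemmas 1(b) and 3, uniformly for $|X|\le K$,

$$
\Delta^{-1}\mathcal F(\epsilon X)=\langle u_\infty(X)\rangle_\xi+\frac1{2\delta}\big(X,(1-cB/b)X\big)+o(1).\tag{11}
$$

We next exclude large $X$. Lemma 1(a) gives $\mathcal F(M)\ge\langle\tilde u(M)\rangle_\xi$ with $\tilde u=I-bI_0$. Since $b\epsilon^4=o(\Delta)$, also $\tilde u(\epsilon x)/\Delta\to u_\infty(x)$.

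For $s\ge1$ the function $z\mapsto\tanh(s\operatorname{artanh}z)$ is concave on $[0,1]$. Jensen's inequality then gives $g(st)\le\tanh(s\operatorname{artanh}g(t))$, so $t^{-1}\operatorname{artanh}g(t)$ is non-increasing on $t>0$. Hence $\tilde u'(g(t))=t-b\operatorname{artanh}g(t)$ stays positive once it is positive. As $u_\infty(2)>u_\infty(1)$, the function $\tilde u$ is eventually increasing on $[2\epsilon,1]$. For $K\ge2$ we conclude that

$$
\inf_{|M|\ge K\epsilon}\Delta^{-1}\mathcal F(M)\ge2^{-p}u_\infty(K)+u_\infty(1)-o(1),
$$

which is arbitrarily large for large $K$.

Now minimize (11) subject to $\langle\xi X\rangle_\xi=x$. The operator $1-cB/b$ vanishes on linear functions and is uniformly positive on their orthogonal complement. If $\gamma\ge3$, then $\delta\to0$, which forces $X=x\cdot\xi$ in the limit. If $\gamma<3$, then $cB/b\to P$, and convex duality gives

$$
\min\{\langle|X|^r\rangle_\xi/r:\ \langle\xi X\rangle_\xi=x\}=G^*(x).
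$$

In both cases we obtain the continuous function (10). Thus

$$
\Delta^{-1}\inf\{\mathcal F(M):\langle\xi M\rangle_\xi\in\epsilon\mathcal O\}\to\inf_{\mathcal O}V,
$$

and the same holds with $\overline{\mathcal O}$ on the left. Near-minimizers satisfy $|M|\le K\epsilon$ for a fixed $K$.

Markov's inequality and (5) now bound $Z(m/\epsilon\in\mathcal O)$ from above. Lemma 4 and (3), applied to a small ball around a near-minimizer, bound it from below. Both bounds fail with exponentially small probability, so they hold w.h.p. on $\mathcal G$. Dividing by the case $\mathcal O=\mathbb R^p$ completes the proof. ∎

The proof shows that $\min V=u_\infty(1)<0=V(0)$, attained exactly at the points $\pm e_\mu$. Retrieval therefore gains a free energy of order $N\Delta$, in units of $T$. In case (A), equation (9) gives

* $\Delta\asymp(T_R-T)^{(\gamma-1)/(\gamma-3)}$ for $\gamma>3$;
* $\log(1/\Delta)\asymp T$ for $\gamma=3$;
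* $\Delta\asymp T^{-(\gamma-1)/(3-\gamma)}$ for $\gamma<3$.

## 5. Stability of the mixture states

Let $S_n=\xi^1+\dots+\xi^n$, with $n\ge3$ odd. For a function $f$ on $(0,\infty)$ that is integrable at $0$, and for odd $j\ge1$, define

$$
d_j[f]=f(j)-\frac14\int_{j-2}^{j+2}f(|t|)\,dt,\qquad\Sigma_n[f]=\sum_{j\ \rm odd}v_{n,j}\,d_j[f],\qquad v_{n,j}=\frac{\mathbb P(S_{n-2}=j)}{\mathbb P(S_{n-2}=1)} .
$$

These expressions vanish on constants. With $n=2l+3$ and $j=2i+1$, we have

$$
v_{n,j}=\prod_{t=1}^i\frac{l+1-t}{l+1+t}.\tag{12}
$$

The next lemma reduces stability to a single transverse eigenvalue, as in [2].

**Lemma 5.** *Let $\Phi$ be even, with $\Phi'$ locally absolutely continuous and $\Phi''$ continuous and increasing on $(0,\infty)$. Suppose that $ae^{(n)}$, with $a>0$ and $n\le p$, is a stationary point of $\langle\Phi(x\cdot\xi)\rangle_\xi$. Then the smallest eigenvalue of the Hessian there is $2\,\mathbb P(S_{n-2}=1)\,\Sigma_n[\Phi''(a\,\cdot)]$.*

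*Proof.* Since $S_n\ne0$, the Hessian exists. Put $A_0=\langle\Phi''(aS_n)\rangle_\xi$ and $A_1=\langle\xi^1\xi^2\Phi''(aS_n)\rangle_\xi$. The eigenvalues are $A_0-A_1$, $A_0+(n-1)A_1$ and, if $n<p$, $A_0$. The number $n(n-1)A_1$ is the covariance of $S_n^2$ and $\Phi''(aS_n)$, so it is non-negative. The smallest eigenvalue is therefore $A_0-A_1=\langle\Phi''(aS_{n-2})\rangle_\xi$.

Averaging over two of the bits, stationarity reads

$$
0=\langle\xi^1\Phi'(aS_n)\rangle_\xi=\frac a4\Big\langle\int_{S_{n-2}-2}^{S_{n-2}+2}\Phi''(at)\,dt\Big\rangle_\xi .
$$

Subtracting this expression, divided by $a$, from the eigenvalue gives the claim. ∎

**Lemma 6.** *Let $f$ be increasing, strictly concave and integrable at $0$, with $f'(t)\to0$ as $t\to\infty$. Then $\Sigma_n[f]$ increases strictly with $n$, and is positive for large $n$.*

*Proof.* Concavity gives $d_j>0$ for $j\ge3$. By (12), $v_{n,1}=1$ and the other $v_{n,j}$ increase to $1$, strictly so for $j=3$. So $\Sigma_n$ increases strictly to $\sum_jd_j$. Regrouping the integrals, we find

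$$
\sum_{j\le J}d_j=\sum_{j\le J}\Big(f(j)-\frac12\int_{j-1}^{j+1}f\Big)-\frac14\int_J^{J+1}[f(t+1)-f(t)]\,dt .
$$

Each term of the sum on the right is positive, and the last integral tends to zero. ∎

For $2<\gamma<4$, lemma 6 applies to $\ell$. We define $n_0(\gamma)$ as the least odd $n\ge3$ with $\Sigma_n[\ell]>0$. It depends on nothing but $\gamma$. Let $\gamma_3=3.3418\ldots$ be the root in $(3,4)$ of

$$
3^{\gamma-2}=4\gamma-9 .
$$

**Theorem 2.** *(i) Let $2<\gamma<4$, and let $n$ be odd with $n_0(\gamma)\le n\le p$. Then $V$ has a strict local minimum at a positive multiple of $e^{(n)}$. For all sufficiently late members of a critical sequence, the $n$-mixture is metastable, with barrier at least a fixed positive multiple of $\Delta$.*

*(ii) We have $n_0(\gamma)=3$ if and only if $\gamma<\gamma_3$. As $\gamma\uparrow4$, $n_0(\gamma)\asymp16^{1/(4-\gamma)}$. For odd $n\le p$ with $3\le n<n_0-2$, no positive multiple of $e^{(n)}$ is a local minimum of $V$.*

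*(iii) For $4\le\gamma<5$ and every $p$, the only local minima of $V$ are the points $\pm e_\mu$.*

*Proof.* (i) The function $a\mapsto\langle S_n^2\,\ell(a|S_n|)\rangle_\xi$ is increasing and changes sign. Its zero gives a stationary point $x_*=ae^{(n)}$ of $\langle U(x\cdot\xi)\rangle_\xi$. We have $U''=1+(1+\eta)\ell$ and $\ell(at)=a^\eta\ell(t)+\ell(a)$. By lemma 5, the smallest Hessian eigenvalue at $x_*$ has the sign of $\Sigma_n[\ell]$. By lemma 6, it is positive for $n\ge n_0$.

For $\gamma\ge3$ this shows that $x_*$ is a strict local minimum of $V$. For $\gamma<3$ we use the inequality

$$
G^*(x)-\tfrac12|x|^2\ge\tfrac12|x|^2-G(x),\qquad\text{with equality if }\nabla G(x)=x.\tag{13}
$$

Its right side is $(3-\gamma)\langle U(x\cdot\xi)\rangle_\xi$, and equality holds at $x_*$. So $x_*$ is again a strict local minimum of $V$.

Choose $\rho<a/4$ such that $V>V(x_*)$ on $0<|x-x_*|\le3\rho$. Theorem 1, applied to the ball $|x-x_*|<\rho$ and to the shell $\rho/2<|x-x_*|<3\rho$, gives (1) with $a$ and $\rho$ multiplied by $\epsilon$.

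(ii) Direct integration gives

$$
\Sigma_3[\ell]=d_1[\ell]=\frac{4\gamma-9-3^{\gamma-2}}{4(\gamma-2)(\gamma-3)},
$$

with value $1-\frac34\log3>0$ at $\gamma=3$. The numerator is concave and vanishes at $3$ and at $\gamma_3$. So the quotient is positive exactly for $\gamma<\gamma_3$.

If $3\le n<n_0-2$, then $\gamma>3$, and $\Sigma_n[\ell]<0$ by strict monotonicity. The only stationary point on the ray is then a saddle.

Now let $e=4-\gamma\to0$. We have $d_1=-\frac14+O(e)$. For $j\ge3$, Taylor's formula with $\ell''(t)=-e\,t^{-1-e}$ gives

$$
d_j=\tfrac23\,e\,j^{-1-e}+O(e/j^2).
$$

By (12), $1-Cj^2/n\le v_{n,j}\le\exp(-j^2/Cn)$ for $j\ge3$. Replacing $v_{n,j}$ by the indicator of $j\le\sqrt n$ thus costs $O(e)$. Uniformly in $n$, we obtain

$$
\Sigma_n[\ell]=\tfrac1{12}-\tfrac13n^{-e/2}+O(e).
$$

Hence $n_0^{e/2}=4+O(e)$, which gives $n_0\asymp16^{1/e}$.

(iii) We use the convexity argument behind Eaton's comparison of Rademacher sums [22, 23]. On a sphere centred at the origin, $V$ is an increasing function of $\langle|x\cdot\xi|^{\gamma-1}\rangle_\xi$. On a coordinate axis it equals $U$, whose only local minima are $\pm1$.

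It remains to treat points with two non-zero coordinates. By symmetry, assume that $x_1=\max_\mu|x_\mu|$ and $x_2>0$. Put $Y=\sum_{\mu\ge3}x_\mu\xi^\mu$, $\varphi(t)=\langle|t+Y|^{\gamma-1}\rangle_\xi$ and $t_\pm=x_1\pm x_2$. Then

$$
\langle|x\cdot\xi|^{\gamma-1}\rangle_\xi=\tfrac12[\varphi(t_+)+\varphi(t_-)].
$$

Since $\eta\ge1$, the function $\varphi''\propto\langle|t+Y|^\eta\rangle_\xi$ is even and convex. It is thus non-decreasing on $[0,\infty)$, and it increases strictly for $t>\min|Y|$. Choosing the signs greedily shows that $\min|Y|\le x_1<t_+$. Therefore $\varphi'(t)/t$, the mean of $\varphi''$ on $[0,t]$, is strictly larger at $t_+$ than at $t_-$. (At $t=0$ we read it as $\varphi''(0)$.)

Replace $(t_+^2,t_-^2)$ by $(t_+^2-z,\,t_-^2+z)$. This preserves $|x|$ and, for small $z>0$, strictly lowers $V$. ∎

To interpret (iii), let $\mathcal O$ be a bounded open set that contains none of the points $\pm e_\mu$. The minimum of $V$ over $\overline{\mathcal O}$ is attained on the boundary. By theorem 1, every neighbourhood of that boundary has at least $e^{-o(\Delta)N}$ times the weight of $\mathcal O$. So no spurious state with overlaps of order $\epsilon$ is protected by an overlap barrier of order $N\Delta$.

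## 6. Comparison with the fully connected network

In a highly connected network one might expect to recover the window $0.46\,T_c<T<T_c$ of [2], or at least some window at intermediate temperature. For $\gamma<4$ and enough patterns there is none.

**Theorem 3.** *For every $2<\gamma<4$ there is an odd number $n_1(\gamma)\ge3$, equal to $3$ if $\gamma<\gamma_3$, with the following property. Let $p\ge n_1$, and let $p(k)\propto k^{-\gamma}$ on $k\ge k_0$, with $k_0$ sufficiently large depending on $p$ and $\gamma$. Then, for every odd $n$ with $n_1\le n\le p$, the $n$-mixture is metastable at every temperature $0<T<T_R$.*

*Proof.* As $k_0\to\infty$, the variable $w$ converges, together with its mean, to the law with density proportional to $w^{-\gamma}$ on $[w_0,\infty)$, where $w_0=(\gamma-2)/(\gamma-1)$. Bars will denote quantities computed with this law. Put $f_t(z)=-\bar g'(tz)$.

We first find $n_1$ such that

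$$
\Sigma_n[f_t]>0\qquad\text{for all }t>0\text{ and all odd }n\ge n_1 .\tag{14}
$$

The function $\bar g'$ decreases to zero. Moreover $\bar g'''(t)$ is a positive multiple of

$$
\int_{w_0t}^\infty y^{4-\gamma}(\operatorname{sech}^2)''(y)\,dy .
$$

One integration by parts shows that this is positive, since $\gamma<4$ and $(\operatorname{sech}^2)'<0$. So lemma 6 applies to $f_t$.

Let $\Pi_n(t)=t^{-\eta}\Sigma_n[f_t]$. Equation (9) holds for $\bar\chi$, and $\bar g'=\bar\chi+t\bar\chi'$. It follows that $\Pi_n$ extends continuously to $t=0$, with $\Pi_n(0)=\bar A(1+\eta)\Sigma_n[\ell]$. For $n=3$,

$$
\Pi_3(t)={\rm const}\int_{w_0t}^\infty y^{1-\gamma}\Upsilon(y)\,dy,\qquad\Upsilon(y)=\tanh y+\tanh3y-4y\operatorname{sech}^2y,
$$

with a positive constant. The function $\Upsilon$ has the sign of

$$
\tfrac12(\sinh5y+\sinh3y)-4y\cosh3y=\sum_{j\ge0}\Big[\tfrac12\big(5^{2j+1}+3^{2j+1}\big)-4(2j+1)9^j\Big]\frac{y^{2j+1}}{(2j+1)!}.
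$$

The square bracket is $0$ for $j=0$, negative for $j=1$ and positive for $j\ge2$. Hence $\Upsilon$ changes sign once, from negative to positive, at some $y_0$. So $\Pi_3$ increases on $[0,y_0/w_0]$ and is positive beyond that interval.

If $\gamma<\gamma_3$, then $\Pi_3(0)>0$, and (14) holds with $n_1=3$. In general, lemma 6 shows that the relatively open sets $\{\Pi_n>0\}$ increase with $n$ and cover $[0,y_0/w_0]$. Compactness then gives $n_1$. In both cases $\Pi_{n_1}(0)>0$, so $n_1\ge n_0$.

Suppose now that the theorem fails for some $n$, along a sequence with $k_0\to\infty$ and $T<T_R$. We may assume that $T\to T_*\in[0,\infty]$.

*Suppose that $T_*\ge\bar g'(0)$*, where $\bar g'(0)=\infty$ for $\gamma\le3$. Then $b\to1/T_*$. Any limit point of $\epsilon$ solves $\epsilon=\bar g(\epsilon/T_*)$, and so vanishes. We have a critical sequence of kind (B), and theorem 2 gives a contradiction.

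*Suppose that $T_*<\bar g'(0)$.* For fixed $\sigma$ we have $\mathbb EH=-\frac N2|m|^2+o(N)$, and a switching changes $H$ by at most $4p/c$. By (3) and a union bound, w.h.p.

$$
\max_\sigma\big|H(\sigma)/N+\tfrac12|m(\sigma)|^2\big|\le9p/\sqrt c .
$$

Put $G_T(y)=T\langle\Lambda(y\cdot\xi/T)\rangle_\xi$. For uniform spins, $m$ has rate function $G_T^*/T$. Up to an error $O(c^{-1/2})$ and an additive constant, the free energy per spin at overlap $m$ is therefore $G_T^*(m)-|m|^2/2$.

The convex functions $G_T$ converge locally uniformly to a limit $\bar G$. The function $\bar V(y)=|y|^2/2-\bar G(y)$ has a strict local minimum $y_*=ae^{(n)}$ with $a>0$, for the following reasons.

* If $T_*=0$, then $\bar G(y)=\langle|y\cdot\xi|\rangle_\xi$ is linear near the positive multiples of $e^{(n)}$, and $a=\langle|S_n|\rangle_\xi/n$.
* If $T_*>0$, the equation $na=\langle S_n\,\bar g(aS_n/T_*)\rangle_\xi$ has a positive root because $\bar g'(0)>T_*$. We then apply lemma 5 to $\Phi(z)=z^2/2-T_*\bar\Lambda(z/T_*)$, and use (14).

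Take a small ball and shell around $y_*$, as in (1). By (13), applied to $G_T$, the free energy on the shell is asymptotically at least the minimum of $\bar V$ there, which exceeds $\bar V(y_*)$. The point $m=\nabla G_T(y_*)$ tends to $y_*$, so it eventually lies in the ball. Its free energy is

$$
y_*\cdot m-G_T(y_*)-\tfrac12|m|^2\to\bar V(y_*).
$$

Thus (1) holds for large $k_0$, which is again a contradiction. ∎

## 7. Conclusions

The hubs that enlarge the retrieval phase of a scale-free network also protect its spurious states. For $2<\gamma<4$, odd mixtures of order $n\ge n_0(\gamma)$ are metastable up to the P$\to$R boundary, with barriers of the same order as the free energy gained by retrieval. The hierarchy of the fully connected model is reversed there: as $\gamma$ increases, the mixtures of low order are the first to disappear. Evaluating $\Sigma_n[\ell]$ at $\gamma=3.5$, for instance, gives $n_0=15$. For $\gamma\le3$, which includes both degree distributions used in the simulations of [7], every odd mixture is metastable at all sufficiently high temperatures.

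This bears on the question in [7] of whether the larger retrieval region can be exploited. With $\gamma<\gamma_3$ and at least three patterns, its high-temperature edge offers no refuge from false memories. If the power law has a large lower cutoff, no temperature below $T_R$ does.

Three restrictions remain. Theorem 2(iii) excludes spurious minima on the scales $\epsilon$ and $N\Delta$, but not shallower traps or traps at larger overlap. We have not treated $\gamma\ge5$. Finally, for small minimum degree our results cover only a neighbourhood of the phase boundary, and we do not know whether the mixtures persist at all lower temperatures.
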